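\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Morse theory for mathematical programs \\ with orthogonality type constraints \\ without linear independence and strict complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known Morse theory for mathematical programs with orthogonality type constraints (MPOC) needs the linear independence constraint qualification (LICQ) and nondegenerate T-stationary points. We remove both assumptions. First, lower level sets can be deformed outside the asymptotically T-stationary points whenever the feasible set is locally a retract. In particular, the deformation theorem holds under a relaxed constant positive linear dependence condition, which all affine constraint functions satisfy. Second, under this condition every isolated T-stationary point causes the attachment of finitely many cells, whose dimensions lie between a lower and an upper T-index. Third, if certain restricted Hessians are nonsingular, we list the cells and their dimensions by solving linear systems. Here, multipliers may vanish and need not be unique. Examples show that metric regularity does not suffice for deformation, and that a single point may require cells of different dimensions.
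\end{abstract}

{\bf Keywords: orthogonality type constraints, T-stationarity, Morse theory, constraint qualifications, degeneracy, cell-attachment}

\vspace{2ex}
{\bf MSC-classification: 90C26, 90C33, 58E05}

\section{Introduction}

This paper deals with the topology of lower level sets in mathematical programs with orthogonality type constraints:
\[
\mbox{MPOC}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad x\in M,
\]
\[
M=\left\{x\in\R^n\left|\begin{array}{l}
h_i(x)=0,\ i\in I,\quad g_j(x)\ge 0,\ j\in J,\\
F_{1,m}(x)\cdot F_{2,m}(x)=0,\ F_{2,m}(x)\ge0,\ m=1,\ldots,k
\end{array}\right.\right\}.
\]
The index sets are finite, and all defining functions belong to $C^2(\R^n,\R)$. For $a<b$ we write
\[
M^a=\{x\in M\mid f(x)\le a\},\qquad M_a^b=\{x\in M\mid a\le f(x)\le b\}.
\]
The class was introduced by \citet{ls21}, who were motivated by the relaxation of sparsity constraints in \citet{bks}. Their central result, Theorems 2 and 3 there, is a Morse theory based on T-stationarity. Let $M_a^b$ be compact and let LICQ hold on it. If $M_a^b$ contains no T-stationary point, then $M^b$ can be deformed onto $M^a$. If it contains a single one, which is nondegenerate and has its value in $(a,b)$, then one cell is attached. Nondegeneracy comprises LICQ (ND1), positive multipliers for active inequalities (ND2), nonvanishing biactive multipliers (ND3), and a nonsingular restricted Hessian (ND4).

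These assumptions are generic if the constraints may be perturbed. For a fixed system of constraints, such as the relaxation of sparsity, LICQ may fail whatever the objective is. We extend the theory to this situation in three steps.
\begin{itemize}
\item[(1)] Deformation is possible outside the asymptotically T-stationary points, provided that $M$ is locally a retract, see Theorem \ref{thm:def}. The latter is automatic for analytic constraints. As a consequence, LICQ can be replaced by a relaxed constant positive linear dependence condition, called T-RCPLD. It covers the Mangasarian-Fromovitz and constant rank situations, and all affine constraint functions.
\item[(2)] Under T-RCPLD, cell-attachment holds at every isolated T-stationary point, with none of ND1--ND4 assumed. The number of cells is finite, and their dimensions lie between a lower and an upper T-index, see Theorem \ref{thm:bounds}.
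\item[(3)] If we keep a version of ND4 and drop ND1--ND3, the cells can be listed. There is one cell for each basic multiplier that passes an explicit sign test, and its dimension is the T-index of that basis, see Theorem \ref{thm:cells}. At a nondegenerate point exactly one basis passes, and we recover the theorem of \citet{ls21}. In general, there may be no cell, or many cells of different dimensions.
\end{itemize}
We do not treat continua of T-stationary points, and we do not claim that the number of cells is minimal.

Let us relate this to earlier work. The critical point theories for disjunctive constraints in \citet{jrst} and for complementarity constraints in \citet{jrsh} assume LICQ and nondegeneracy. So does the unified account in \citet{sh24}, which includes MPOC. For nonlinear programming, \citet{gjr} work under the Mangasarian-Fromovitz condition and attach one cell at a strongly stable point. Multiple cells were found in \citet{ls19} for the particular case of the sparsity constraint. Stratified Morse theory, see \citet{gm}, needs no multipliers, but it leaves the normal Morse data to be computed. Cohomological relatives of (1) are the microlocal Morse lemma and the inverse image estimates in \citet{ks}. We are not aware of deformation or cell-attachment theorems under conditions of RCPLD type, even for $k=0$.

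Several of our tools are borrowed. The constraint qualifications adapt those of \citet{ahss} and \citet{amrs}. Versions built on the limiting normal cone are due to \citet{mehlitz} and \citet{xuye}; Example \ref{ex:mr} explains why we need a larger cone. We use the weak slope, cf.\ \citet{cdm}, the retraction along a gradient flow from \citet{loj63}, and the handle argument of \citet{milnor}. Resolving a degenerate point by perturbation goes back to \citet{mp}. Our regularization is a localized and weighted analogue of the disjunctive regularization that \citet{ls26} study for complementarity constraints under LICQ. Morse theory by means of approximating sets is also used in \citet{commaret}.

Section 2 introduces the constraint qualifications and derives their local consequences. Deformation is proved in Section 3, and cell-attachment in Section 4. Section 5 specializes the results to affine constraint functions.

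We write $\Hh=[0,\infty)$, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. Norms are Euclidean, and derivatives $Df$ are linear forms. The numbers of negative and of zero eigenvalues of a symmetric form $Q$ are $n_-(Q)$ and $n_0(Q)$. The form on the zero space counts as nonsingular.

\section{Constraint qualifications}

Fix $\bar x\in M$. Let $J_0$ be the set of those $j$ with $g_j(\bar x)=0$. The indices $m$ are divided into
\[
a_{00}=\{m\mid F_{1,m}(\bar x)=F_{2,m}(\bar x)=0\},
\]
\[
a_{01}=\{m\mid F_{2,m}(\bar x)>0\},\qquad a_{10}=\{m\mid F_{1,m}(\bar x)\ne0\}.
\]
Near $\bar x$, the functions $h_i$, $i\in I$, $F_{1,m}$, $m\in a_{01}$, and $F_{2,m}$, $m\in a_{10}$, act as equality constraints. We collect them in a vector function $p$.

\begin{definition}[T-stationary point, \citealp{ls21}]
The point $\bar x$ is T-stationary if
\[
Df(\bar x)=\lambda^TDp(\bar x)+\sum_{j\in J_0}\mu_jDg_j(\bar x)+\sum_{m\in a_{00}}\left(\varrho_{1,m}DF_{1,m}(\bar x)+\varrho_{2,m}DF_{2,m}(\bar x)\right),
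\]
where all $\mu_j\ge0$, and for each $m\in a_{00}$ we have $\varrho_{1,m}=0$ or $\varrho_{2,m}\le0$.
\end{definition}

LICQ means that the gradients on the right-hand side are linearly independent. To work without it, we rewrite the constraints. A \emph{clause} is a list of one or two functions, its \emph{entries}. It is \emph{violated} at $x$ if all its entries are negative at $x$. With each $j\in J_0$ we associate the clause $\{g_j\}$, and with each $m\in a_{00}$ the three clauses
\begin{equation}\label{eq:clauses}
\{F_{2,m}\},\qquad \{F_{1,m},-F_{2,m}\},\qquad\{-F_{1,m},-F_{2,m}\}.
\end{equation}
We number all entries as $c_\nu$, $\nu\in\cN$, where repeated functions receive different indices. Thus, $c_\nu(\bar x)=0$ for all $\nu$, and the clauses $\beta$ form a partition of $\cN$. Let $V(x)\subset\cN$ be the union of the clauses violated at $x$. A set $S\subset\cN$ is \emph{admissible} if, for each $m\in a_{00}$, it meets at most one of the clauses (\ref{eq:clauses}). Subsets of admissible sets are admissible.

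\begin{lemma}[Local description]\label{lem:local}
For all $x$ near $\bar x$ the following holds:
\begin{itemize}
\item[(i)] $x\in M$ if and only if $p(x)=0$ and $V(x)=\emptyset$;
\item[(ii)] $V(x)$ is admissible;
\item[(iii)] a point $x\in M$ is T-stationary if and only if
\[
Df(x)=\lambda^TDp(x)+\sum_{\nu\in S}\mu_\nu Dc_\nu(x)
\]
with an admissible $S$, where $\mu_\nu\ge0$ and $\mu_\nu c_\nu(x)=0$ for all $\nu\in S$.
\end{itemize}
\end{lemma}

\begin{proof}
The clauses (\ref{eq:clauses}) are violated if, respectively,
\[
F_{2,m}<0,\qquad F_{1,m}<0<F_{2,m},\qquad F_{1,m}>0\mbox{ and }F_{2,m}>0.
\]
These cases exclude each other, and they exhaust the ways in which the $m$-th constraint can fail. This gives (i) and (ii).

For (iii), let $m\in a_{00}$. If $F_{1,m}(x)=F_{2,m}(x)=0$, the three clauses generate the pairs $(\varrho_{1,m},\varrho_{2,m})$ in $\{0\}\times\Hh$, $\Hh\times(-\Hh)$ and $(-\Hh)\times(-\Hh)$. The union of these sets is described by $\varrho_{1,m}=0$ or $\varrho_{2,m}\le0$. If only one of the two functions vanishes at $x$, the vanishing entries are this function and its negative. They generate a multiplier of arbitrary sign, as T-stationarity at $x$ requires. The other constraints enter both conditions in the same way.
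\end{proof}

With the clauses and $p$ still taken at $\bar x$, we put
\[
K(x)=\left\{\left.\lambda^TDp(x)+\sum_{\nu\in S}\mu_\nu Dc_\nu(x)\,\right|\,S\mbox{ admissible},\ \mu\ge0,\ \lambda\mbox{ arbitrary}\right\}.
\]
Then $\bar x$ is T-stationary if and only if $Df(\bar x)\in K(\bar x)$.

\begin{definition}[Asymptotic T-stationarity, T-CCP]
Let $K^*(\bar x)$ consist of all limits of sequences $v^\ell\in K(x^\ell)$ with $x^\ell\to\bar x$. We call $\bar x$ asymptotically T-stationary if $Df(\bar x)\in K^*(\bar x)$. The cone-continuity property T-CCP holds at $\bar x$ if $K^*(\bar x)=K(\bar x)$.
\end{definition}

Let $E=\ker Dp(\bar x)$, and let $d_\nu$ be the restriction of $Dc_\nu(\bar x)$ to $E$. The rank and the linear independence of a set $S\subset\cN$ refer to the family $d_\nu$, $\nu\in S$. We call $S$ \emph{positively dependent} if $\sum_{\nu\in S}\mu_\nu d_\nu=0$ for some $\mu\ge0$, $\mu\ne0$, and \emph{positively independent} otherwise.

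\begin{definition}[T-RCPLD]
T-RCPLD holds at $\bar x$ if for all $x$ near $\bar x$:
\begin{itemize}
\item[] R1: $Dp(x)$ has the same rank as $Dp(\bar x)$;
\item[] R2: for each admissible and positively dependent $S$, the restrictions of $Dc_\nu(x)$, $\nu\in S$, to $\ker Dp(x)$ are linearly dependent.
\end{itemize}
\end{definition}

T-RCPLD holds if $Dp(\bar x)$ has full row rank and no admissible set is positively dependent. This condition of Mangasarian-Fromovitz type is implied by LICQ. T-RCPLD also holds if every subfamily of active gradients has locally constant rank, in particular if $h$, $g$, $F_1$, $F_2$ are affine.

Assume T-RCPLD at $\bar x$. By R1 and the constant rank theorem, $\{p=0\}$ is locally a $C^2$-manifold with tangent spaces $\ker Dp(x)$. We parametrize it as a graph over a small open ball $B\subset E$ centered at the origin, and we keep the symbols $f$ and $c_\nu$ for the resulting functions on $B$. In these \emph{reduced coordinates} we have $\bar x=0$ and $Dc_\nu(0)=d_\nu$. The function $p$ disappears from Lemma \ref{lem:local} and R2, and $M$ becomes
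\[
Z=\{x\in B\mid V(x)=\emptyset\}.
\]
The next lemma says that positively dependent entries cannot be negative simultaneously. This is what replaces LICQ in our proofs.

\begin{lemma}[Violated constraints]\label{lem:viol}
Let T-RCPLD hold at $\bar x$. After shrinking $B$, there is $\gamma>0$ such that for all $x\in B$:
\begin{itemize}
\item[(i)] $\left\|\sum_{\nu\in S}\mu_\nu Dc_\nu(x)\right\|\ge2\gamma\sum_{\nu\in S}\mu_\nu$ for all positively independent $S$ and $\mu\ge0$;
\item[(ii)] $V(x)$ is positively independent.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from continuity and the compactness of the unit simplex.

For (ii), let $S$ be admissible, positively dependent, and minimal with the latter property. There are finitely many such sets, and $V(x)$ is admissible. So it suffices to show that the $c_\nu$, $\nu\in S$, are nowhere all negative near the origin.

By minimality, $\sum_{\nu\in S}\mu_\nu d_\nu=0$ with all $\mu_\nu>0$. Every proper subset of $S$ is linearly independent. Otherwise, subtracting a suitable multiple of a linear relation on this subset from $\mu$ would give a nontrivial nonnegative relation with smaller support. Fix $\nu'\in S$ and complete $c_\nu$, $\nu\in S\setminus\{\nu'\}$, to a local coordinate system. By R2, $Dc_{\nu'}(x)$ lies in the span of the gradients of these $c_\nu$. Hence, $c_{\nu'}$ does not depend on the remaining coordinates:
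\[
c_{\nu'}=\varphi\left(c_\nu,\ \nu\in S\setminus\{\nu'\}\right),\qquad\varphi(0)=0,\qquad\partial_\nu\varphi(0)=-\mu_\nu/\mu_{\nu'}<0.
\]
Near the origin, $\varphi$ decreases in each variable. Thus, $c_{\nu'}\ge0$ wherever the other $c_\nu$ are negative. If $S=\{\nu'\}$, the same argument gives $c_{\nu'}\equiv0$.
\end{proof}

From now on, $B$ is so small that Lemmas \ref{lem:local} and \ref{lem:viol} apply and $|c_\nu|\le1$ on $B$. We measure infeasibility by the penalty function
\[
P=\sum_\beta P_\beta,\qquad P_\beta=\prod_{\nu\in\beta}(c_\nu)_-^2 .
\]
Its derivative is locally Lipschitz, and
\begin{equation}\label{eq:pen}
-DP=\sum_{\nu\in\cN}\pi_\nu Dc_\nu,\qquad \pi_\nu=2(c_\nu)_-\prod_{\nu'\in\beta\setminus\{\nu\}}(c_{\nu'})_-^2\quad\mbox{for }\nu\in\beta.
\end{equation}
The coefficients $\pi_\nu(x)$ are nonnegative, vanish for $\nu\notin V(x)$, and satisfy
\begin{equation}\label{eq:balance}
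\pi_\nu c_\nu=-2P_\beta\quad\mbox{for all }\nu\in\beta.
\end{equation}

\begin{lemma}[Retraction]\label{lem:retr}
Let T-RCPLD hold at $\bar x$. There is an open ball $B'\subset B$ centered at the origin with the following property. Let $\tilde c_\nu\in C^2(B)$ satisfy $\tilde c_\nu\ge c_\nu$ and $\|D\tilde c_\nu-Dc_\nu\|\le\gamma$ on $B$ for all $\nu$. Define $\tilde Z$ like $Z$, with $\tilde c$ in place of $c$. Then there is a continuous map $\tilde R:B'\to\tilde Z$ that fixes $\tilde Z\cap B'$ pointwise, and
\begin{equation}\label{eq:retr}
\|\tilde R(x)-x\|\le\frac2\gamma P(x)^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Form $\tilde P$ and $\tilde\pi$ with $\tilde c$. Then $\tilde P\le P$, and $\tilde\pi(x)$ is supported in $V(x)$. For $0\le u,v\le1$ we have
\[
2u\ge2(u^2)^{3/4},\qquad 2uv^2+2u^2v\ge2(u^2v^2)^{3/4}.
\]
Hence, $\sum_{\nu\in\beta}\tilde\pi_\nu\ge2\tilde P_\beta^{3/4}$ for every clause. Lemma \ref{lem:viol} yields
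\[
\|D\tilde P\|\ge\gamma\sum_{\nu}\tilde\pi_\nu\ge2\gamma\tilde P^{3/4}\quad\mbox{on }B.
\]
The flow of $\dot x=-\nabla\tilde P(x)$ fixes $\tilde Z$. Along all other trajectories,
\[
\frac{d}{dt}\tilde P^{1/4}\le-\frac\gamma2\|\dot x\|,\qquad\frac{d}{dt}\tilde P^{-1/2}\ge2\gamma^2.
\]
By the first inequality, the trajectory from $x$ has length at most $\frac2\gamma\tilde P(x)^{1/4}\le\frac2\gamma P(x)^{1/4}$. We can therefore choose $B'$, independently of $\tilde c$, such that all trajectories from $B'$ stay in a compact subset of $B$. By the second inequality, $\tilde P$ tends to zero along them uniformly, and so does their remaining length. Thus, the flow converges uniformly on $B'$ as $t\to\infty$. Its limit is the desired map.
\end{proof}

We say that $M$ is \emph{locally a retract} at $\bar x$ if there are a neighborhood $U\subset\R^n$ of $\bar x$ and a continuous map $R:U\to M$ that fixes $M\cap U$ pointwise.

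\begin{proposition}[Sufficient conditions]\label{prop:cq}
If T-RCPLD holds at $\bar x$, then T-CCP holds and $M$ is locally a retract at $\bar x$. If the constraint functions are real analytic, then $M$ is locally a retract at each of its points.
\end{proposition}

\begin{proof}
Assume T-RCPLD. To obtain $R$, project $x-\bar x$ onto $E$, apply Lemma \ref{lem:retr} with $\tilde c=c$, and lift the result to the graph $\{p=0\}$.

Next, let $v^\ell\in K(x^\ell)$, $v^\ell\to v$ and $x^\ell\to\bar x$. By R1, we may discard components of $p$ so that $Dp$ has full row rank near $\bar x$, without changing $K$. By Carath\'eodory's theorem, applied on $\ker Dp(x^\ell)$, we can write
\[
v^\ell=(\lambda^\ell)^TDp(x^\ell)+\sum_{\nu\in S}\mu_\nu^\ell Dc_\nu(x^\ell),\qquad\mu^\ell\ge0,
\]
with linearly independent gradients and an admissible $S$. Along a subsequence, $S$ does not depend on $\ell$. By R2, it is positively independent. If the multipliers were unbounded, normalization would give $(\lambda,\mu)\ne0$ with $\mu\ge0$ and $\lambda^TDp(\bar x)+\sum_{\nu\in S}\mu_\nu Dc_\nu(\bar x)=0$. Restriction to $E$ shows $\mu=0$, and then $\lambda=0$, a contradiction. So we may pass to the limit and obtain $v\in K(\bar x)$.

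In the analytic case, the intersection of $M$ with a closed ball around $\bar x$ is compact and semianalytic, hence triangulable by \citet{loj64}. It is therefore a retract of a neighborhood, see \citet[Theorem A.7]{hatcher}.
\end{proof}

\section{Deformation}

Let $Y$ be a subset of a Euclidean space and $F:Y\to\R$ be continuous. The sets $Y^a$ and $Y_a^b$ are formed with $F$. The following notion expresses that the weak slope of $F$ is positive, cf.\ \citet{cdm}.

\begin{definition}[Noncritical point]
A point $z\in Y$ is noncritical if there are $\tau,\kappa>0$, an open neighborhood $W$ of $z$ in $Y$, and a continuous map $H:[0,\tau]\times W\to Y$ with
\[
\|H(t,x)-x\|\le\kappa t,\qquad F(H(t,x))\le F(x)-t.
\]
\end{definition}

By rescaling $t$, any positive linear rate of decrease suffices. The notion is local and invariant under bi-Lipschitz changes of coordinates. The next lemma is a version of the noncritical interval theorem in \citet{cdm}. We include its short proof.

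\begin{lemma}[Globalization]\label{lem:glob}
Let $Y$ be closed and $Y_a^b$ be compact. If all points of $Y_a^b$ are noncritical, then $Y^a$ is a strong deformation retract of $Y^b$.
\end{lemma}

\begin{proof}
For $z\in Y_a^b$ take $H$ and $W$ as above. Choose $\rho>0$ and a continuous $\theta:Y\to[0,1]$ with compact support in $W$ that equals one within distance $2\rho$ of $z$. The map $(t,x)\mapsto H(t\theta(x),x)$ extends continuously by the identity to all $x\in Y$. Finitely many of the open balls with centers $z$ and radii $\rho$ cover $Y_a^b$. Let $\Psi(t,\cdot)$ be the composition of the corresponding maps.

None of the factors increases $F$. For $t\le\tau$ with $\tau$ small, together they move each point by less than the smallest radius $\rho$. So each $x\in Y_a^b$ meets a factor with $\theta=1$, and $F(\Psi(t,x))\le F(x)-t$. Consequently, the homotopy
\[
(s,x)\mapsto\Psi\left(s\cdot\min\{\tau,(F(x)-a)_+\},x\right),\qquad s\in[0,1],
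\]
fixes $Y^a$ and deforms $Y^b$ within itself into $Y^{\max\{a,b-\tau\}}$. Finitely many repetitions complete the proof.
\end{proof}

Without LICQ we have no normal form in which to construct $H$. Instead, we leave the feasible set along a penalty flow and retract afterwards. The penalty parameter is sent to infinity as the time tends to zero.

\begin{lemma}[Penalty flow]\label{lem:flow}
Let $U$ be an open ball around $z\in Y$ and $f\in C^2(U)$. Let $\Pi:U\to\Hh$ have a locally Lipschitz derivative and the zero set $Y\cap U$. Let $R:U\to Y$ be continuous and fix $Y\cap U$ pointwise. If there is $\sigma>0$ with
\begin{equation}\label{eq:slope}
\|Df(x)+rD\Pi(x)\|\ge\sigma\quad\mbox{for all }x\in U,\ r\ge0,
\end{equation}
then $z$ is noncritical for $f$ on $Y\cap U$.
\end{lemma}

\begin{proof}
Choose a closed ball $A$ of radius $2\rho$ around $z$ with $A\cup R(A)\subset U$. Let $L>0$ be a Lipschitz constant of $f$ on this compact set. Denote by $\Phi_r$ the flow of the unit vector field $-\nabla(f+r\Pi)/\|\nabla(f+r\Pi)\|$. It depends continuously on $r$. Let $x\in Y$, $\|x-z\|<\rho$ and $0\le t\le\rho$. Then $y=\Phi_r(t,x)$ lies in $A$, and, since $\Pi(x)=0$,
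\[
\|y-x\|\le t,\qquad f(y)+r\Pi(y)\le f(x)-\sigma t.
\]
In particular, $f(y)\le f(x)-\sigma t$ and $r\Pi(y)\le L\rho$.

By compactness, the nondecreasing function
\[
\omega(s)=\max\{\|R(y)-y\|\mid y\in A,\ \Pi(y)\le s\}
\]
tends to zero as $s\to0$. Hence, there is a continuous $r:(0,\rho]\to(0,\infty)$ with $\omega(L\rho/r(t))\le\sigma t/(2L)$. To obtain it, interpolate sufficiently large values at the points $2^{-i}\rho$. We set
\[
H(0,x)=x,\qquad H(t,x)=R\left(\Phi_{r(t)}(t,x)\right)\quad\mbox{for }t>0.
\]
Then
\[
\|H(t,x)-x\|\le\left(1+\frac{\sigma}{2L}\right)t,\qquad f(H(t,x))\le f(x)-\frac\sigma2t.
\]
The map $H$ is continuous for $t>0$, and the first estimate gives continuity at $t=0$.
\end{proof}

\begin{theorem}[Deformation without LICQ]\label{thm:def}
Let $M_a^b$ be compact, and let $M$ be locally a retract at all points of $M_a^b$. If $M_a^b$ contains no asymptotically T-stationary point, then $M^a$ is a strong deformation retract of $M^b$.

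In particular, this conclusion holds for a compact $M_a^b$ without T-stationary points in each of the following cases:
\begin{itemize}
\item[(a)] T-RCPLD holds on $M_a^b$;
\item[(b)] the constraint functions are real analytic and T-CCP holds on $M_a^b$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bar x\in M_a^b$. In the original coordinates we put $\Pi=\|p\|^2+P$. By Lemma \ref{lem:local} and (\ref{eq:pen}), near $\bar x$ the zero set of $\Pi$ is $M$, and $-rD\Pi(x)\in K(x)$ for $r\ge0$. Since $Df(\bar x)\notin K^*(\bar x)$, the distance from $Df(x)$ to $K(x)$ is bounded away from zero near $\bar x$. This is (\ref{eq:slope}), so $\bar x$ is noncritical by Lemma \ref{lem:flow}. Lemma \ref{lem:glob} gives the first assertion. Cases (a) and (b) follow from Proposition \ref{prop:cq}.
\end{proof}

The deformation theorem in \citet{ls21} is worded as a homeomorphism between $M^a$ and $M^b$, while its proof constructs a strong deformation retraction. Only the latter can be expected.

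\begin{example}[No homeomorphism]
Minimize $x_1+x_2$ subject to $x_1x_2=0$, $x_2\ge0$. LICQ holds everywhere, there is no T-stationary point, and $M_{-1}^1$ is compact. The set $M^{-1}$ is a half-line, whereas three branches of $M^1$ meet at the origin.
\end{example}

The next example shows that the constraint qualification has to test multipliers with the sign pattern of T-stationarity.

\begin{example}[Metric regularity is not enough]\label{ex:mr}
Let $f=x_1$, $F_{1}=x_2-x_1^2$ and $F_{2}=x_2$. Then $M$ is the union of the line $x_2=0$ and the parabola $x_2=x_1^2$. LICQ holds outside the origin. At the origin, $\varrho_1DF_1+\varrho_2DF_2=0$ has no nontrivial solution in the limiting normal cone $\{\varrho_1\varrho_2=0\}$. This is the usual criterion for metric regularity. Further, there is no T-stationary point, and $M_{-1}^1$ is compact. Nevertheless, $M^{-1}$ has two components and $M^1$ is connected. Here, R2 fails for the clause $\{F_1,-F_2\}$.
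\end{example}

\section{Cell-attachment}

We say that $Y^b$ is \emph{homotopy-equivalent to $Y^a$ with cells attached} if some homotopy equivalence, equal to the identity on $Y^a$, maps $Y^b$ to a space built from $Y^a$ by attaching these cells successively.

We first isolate the local model that produces a single cell. Call $z\in Y$ a \emph{Morse point of index $q$} if $Y$ has bi-Lipschitz local coordinates $(u,v)\in(\Hh^i\times\R^j)\times\R^q$, centered at $z$, in which
\[
F=F(z)+G_+(u)-G_-(v).
\]
Here, $G_+$ and $G_-$ are continuous, convex and nonnegative, and they vanish exactly at the origin.

\begin{lemma}[Morse points]\label{lem:handle}
Let $Y$ be closed and $Y_a^b$ be compact. Suppose that all points of $Y_a^b$ are noncritical, except for finitely many Morse points with values in $(a,b)$. Then $Y^b$ is homotopy-equivalent to $Y^a$ with one $q$-cell attached for each Morse point of index $q$.
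\end{lemma}

\begin{proof}
We follow \citet[\S3]{milnor}. A homotopy equivalence extends over an attached cell, see Lemma 3.7 there. In view of Lemma \ref{lem:glob}, it thus suffices to pass one level of Morse points, say zero, from $-\delta$ to $\delta$ with $\delta>0$ small. We describe the construction at one Morse point. It is carried out simultaneously at all of them on this level.

For small $\delta$, the compact set $A=\{G_-+2G_+\le2\delta\}$ lies in the chart. Take a smooth $\phi:\Hh\to\Hh$ with $\phi(0)>\delta$, $\phi=0$ on $[2\delta,\infty)$ and $-1<\phi'\le0$. Put $F^*=F-\phi(G_-+2G_+)$ in the chart, and $F^*=F$ elsewhere. Since $F\le\delta$ on $A$, we have $\{F^*\le\delta\}=Y^\delta$. The set $\{|F^*|\le\delta\}$ is a compact subset of $Y_{-\delta}^\delta$ that misses the Morse points.

As a function of $G_+$ and $G_-$, $F^*$ has the partial derivatives $1-2\phi'\ge1$ and $-1-\phi'<0$. By convexity,
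\[
G_+((1-t)u)\le(1-t)G_+(u),\qquad G_-((1+t)v)\ge(1+t)G_-(v)
\]
for $t\in[0,1]$. So one of these two scalings shows that a given point $(u,v)\ne0$ is noncritical for $F^*$. By Lemma \ref{lem:glob}, $\{F^*\le-\delta\}$ is a strong deformation retract of $Y^\delta$.

The set $\{F^*\le-\delta\}$ contains $Y^{-\delta}$ and agrees with it outside $A$. It also contains the $q$-cell $e=\{u=0,\ G_-\le\delta\}$, which meets $Y^{-\delta}$ exactly in its boundary. For $(u,v)\in A$ let $s(u,v)$ be the largest $s\in[0,1]$ with $G_+(su)\le(G_-(v)-\delta)_+$. As $G_+$ increases strictly along rays, $s(u,v)u$ is continuous. We move $u$ linearly to $s(u,v)u$. This motion stays in $A$, does not increase $F^*$, and fixes the points of $Y^{-\delta}\cup e$. Extended by the identity, it is a strong deformation retraction of $\{F^*\le-\delta\}$ onto $Y^{-\delta}\cup e$.
\end{proof}

We now enlarge $M$ near its T-stationary points in order to split them into Morse points. The standing assumption is:
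\begin{itemize}
\item[(A)] $M_a^b$ is compact, T-RCPLD holds on $M_a^b$, and no T-stationary point has the value $a$ or $b$.
\end{itemize}
Let $\bar x\in M_a^b$ be an isolated T-stationary point. We use reduced coordinates. Let $B$ be so small that it contains no other T-stationary point and that $f(B)$ lies in a compact subset of $(a,b)$. Fix a closed ball $C\subset B'$ and a smaller open ball $B_0$, both centered at the origin. Fix a smooth $\chi:B\to[0,1]$ with support in $C$ and $\chi=1$ on $B_0$.

\begin{definition}[Local regularization]
Let $\hat f^\ell,\hat c^\ell_\nu\in C^2(B)$ converge to $f,c_\nu$ in $C^2(C)$, with $\hat c_\nu^\ell>c_\nu$ on $C$. The corresponding local regularization is
\[
f^\ell=f+\chi(\hat f^\ell-f),\qquad c_\nu^\ell=c_\nu+\chi(\hat c_\nu^\ell-c_\nu).
\]
We form $Z^\ell$, $P^\ell$, $\pi^\ell$ with $c^\ell$ in place of $c$. The active set of $z\in Z^\ell\cap B_0$ consists of those $\nu$ for which $c_\nu^\ell(z)=0$ and no entry of the same clause is positive at $z$. A point $z\in Z^\ell\cap B_0$ with active set $S$ is \emph{stationary} if
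\begin{equation}\label{eq:stat}
Df^\ell(z)=\sum_{\nu\in S}\mu_\nu Dc_\nu^\ell(z)\quad\mbox{with }\mu\ge0.
\end{equation}
It is \emph{nondegenerate} if these constraint gradients are linearly independent, all $\mu_\nu>0$, and $D^2(f^\ell-\sum_{\nu\in S}\mu_\nu c_\nu^\ell)(z)$ is nonsingular on their common kernel. Its \emph{index} is then the number of negative eigenvalues of this restricted Hessian plus $BI(S)$, where $BI(S)$ is the number of two-element clauses contained in $S$.
\end{definition}

These are the notions of stationarity and index for disjunctive programs from \citet{jrst}.

\begin{lemma}[Properties of the regularization]\label{lem:reg}
For all large $\ell$ the following holds:
\begin{itemize}
\item[(i)] All active sets are admissible and positively independent. The multipliers in (\ref{eq:stat}) are bounded uniformly in $\ell$, and the stationary points tend to the origin as $\ell\to\infty$.
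\item[(ii)] Every point of $Z^\ell\cap C$, except for the stationary points in $B_0$, is noncritical for $f^\ell$ on $Z^\ell$.
\item[(iii)] A nondegenerate stationary point is a Morse point of the same index.
\item[(iv)] There is a strong deformation retraction of $Z^\ell$ onto $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell$ be so large that Lemma \ref{lem:retr} applies to $c^\ell$, and call the resulting map $R^\ell$. By Lemma \ref{lem:viol},
\begin{equation}\label{eq:bound}
\left\|\sum_{\nu\in V(x)}\mu_\nu Dc_\nu^\ell(x)\right\|\ge\gamma\sum_{\nu\in V(x)}\mu_\nu\quad\mbox{for }x\in B,\ \mu\ge0.
\end{equation}

(i) Since $c_\nu^\ell>c_\nu$ on $B_0$, the active set of $z$ is contained in $V(z)$. Lemmas \ref{lem:local} and \ref{lem:viol} give the first claim, and (\ref{eq:bound}) gives the second. Passing to the limit in (\ref{eq:stat}), we see from Lemma \ref{lem:local}(iii) that each accumulation point of stationary points is T-stationary. Hence, it is the origin.

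(ii) Let first $z\in Z^\ell\cap B_0$ be nonstationary with active set $S$. By (\ref{eq:bound}) and Gordan's theorem, there is $\xi$ with $Df^\ell(z)\xi<0$ and $Dc^\ell_\nu(z)\xi>0$ for $\nu\in S$. Near $z$, a clause that misses $S$ is never violated, and a clause that meets $S$ can be satisfied only through an entry in $S$. So $H(t,x)=x+t\xi$ preserves $Z^\ell$ near $z$, and $z$ is noncritical.

For the points of $Z^\ell\cap(C\setminus B_0)$ we use Lemma \ref{lem:flow} with $f^\ell$, $P^\ell$ and $R^\ell$. Suppose that, for infinitely many $\ell$, there is such a point near which (\ref{eq:slope}) holds with no $\sigma>0$. Along a subsequence we then find $x^\ell\to z\in Z\cap(C\setminus B_0)$ and $r^\ell\ge0$ with
\[
Df^\ell(x^\ell)-\sum_{\nu\in S}\mu_\nu^\ell Dc_\nu^\ell(x^\ell)\to0,\qquad\mu^\ell=r^\ell\pi^\ell(x^\ell),
\]
where $S=V(x^\ell)$ does not depend on $\ell$. By (\ref{eq:bound}), we may assume $\mu^\ell\to\mu$. Thus, $Df(z)=\sum_{\nu\in S}\mu_\nu Dc_\nu(z)$. Each clause $\beta\subset S$ is violated at $x^\ell$, but not at $z$. So one of its entries vanishes at $z$. By (\ref{eq:balance}) for $c^\ell$, the product $\mu_\nu c_\nu(z)$ is the same for all $\nu\in\beta$, hence it is zero. By Lemma \ref{lem:local}(iii), $z\ne0$ is T-stationary, a contradiction.

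(iii) Take $y_\nu=c_\nu^\ell$, $\nu\in S$, and further functions $y'$ as $C^2$-coordinates centered at $z$. Locally, $Z^\ell$ is given by $\max_{\nu\in\beta\cap S}y_\nu\ge0$ for the clauses $\beta$ that meet $S$. We write
\[
f^\ell(y,y')=f^\ell(0,y')+\sum_{\nu\in S}y_\nu\psi_\nu(y,y'),\qquad\psi_\nu\in C^1,\quad\psi_\nu(0)=\mu_\nu>0.
\]
Replace $y_\nu$ by $y_\nu\psi_\nu$, which preserves signs. Replace $y'$ by the $C^1$-coordinates that the Morse lemma provides for the $C^2$-function $f^\ell(0,\cdot)$, see \citet{jjt}. We obtain
\[
f^\ell=f^\ell(z)+\sum_{\nu\in S}y_\nu+\|y^+\|^2-\|y^-\|^2,
\]
where $\dim y^-$ is the number of negative eigenvalues of the restricted Hessian. For each clause $\{\nu,\nu'\}\subset S$ we make the bi-Lipschitz substitution
\[
u_\beta=2\max\{y_\nu,y_{\nu'}\},\qquad v_\beta=y_\nu-y_{\nu'}.
\]
The clause becomes $u_\beta\ge0$, and $y_\nu+y_{\nu'}=u_\beta-|v_\beta|$. This is the form of a Morse point, with $G_-=\|y^-\|^2+\sum_\beta|v_\beta|$.

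(iv) Let $R$ be the map from Lemma \ref{lem:retr} for $\tilde c=c$. Since $P^\ell\to P$ uniformly on $C$, the maximum of $P$ on $Z^\ell\cap C$ tends to zero. By (\ref{eq:retr}), for large $\ell$ the segment from $x\in Z^\ell\cap C$ to $R(x)$ lies in $B'$. The homotopy $R^\ell((1-t)x+tR(x))$ runs in $Z^\ell$, ends in $Z$, and fixes $Z\cap C$. As $Z^\ell=Z\cup(Z^\ell\cap C)$, it extends by the identity on $Z$.
\end{proof}

\begin{proposition}[Reduction to the regularization]\label{prop:red}
Assume (A), and let $M_a^b$ contain finitely many T-stationary points. Choose local regularizations in disjoint neighborhoods of them, and let $\ell$ be large. Suppose that the stationary points of these regularizations are nondegenerate and finite in number. Then $M^b$ is homotopy-equivalent to $M^a$ with one $q$-cell attached for each such stationary point of index $q$.
\end{proposition}

\begin{proof}
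Let $Y$ be the union of $M$ and the compact sets $Z^\ell\cap C$, lifted to $\R^n$. Let $F=f^\ell$ on the sets $Z^\ell$, and $F=f$ elsewhere on $Y$. For large $\ell$ we have $a<f^\ell<b$ on $B$. Hence, $Y^a=M^a$ and $Y_a^b$ is compact. By Lemma \ref{lem:reg}(iv), $M^b$ is a strong deformation retract of $Y^b$. Outside the sets $C$ nothing has changed, so the points of $Y_a^b$ there are noncritical by the proof of Theorem \ref{thm:def}. By Lemma \ref{lem:reg}(ii) and (iii), Lemma \ref{lem:handle} applies to $Y$.
\end{proof}

It remains to express the indices through the data at $\bar x$. A \emph{multiplier pair} $(S,\mu)$ consists of an admissible, positively independent $S$ and numbers $\mu_\nu\ge0$, $\nu\in S$, such that
\[
Df(\bar x)=\lambda^TDp(\bar x)+\sum_{\nu\in S}\mu_\nu Dc_\nu(\bar x)
\]
for some $\lambda$. By Carath\'eodory's theorem, every T-stationary point has a multiplier pair. We put
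\[
Q_\mu=D^2\Big(f-\lambda^Tp-\sum_{\nu\in S}\mu_\nu c_\nu\Big)(\bar x)\restriction_E,\qquad T_S=\{\xi\in E\mid d_\nu\xi=0,\ \nu\in S\}.
\]
By the chain rule, $Q_\mu$ is the Hessian of $f-\sum_{\nu\in S}\mu_\nu c_\nu$ at the origin in reduced coordinates. In particular, it does not depend on $\lambda$.

\begin{definition}[Lower and upper T-index]
For a T-stationary point $\bar x$ satisfying T-RCPLD we set
\[
\begin{array}{rcl}
TI^-(\bar x)&=&\min\left\{n_-(Q_\mu\restriction_{T_S})+BI(S)-(|S|-\operatorname{rank}S)\right\},\\[1ex]
TI^+(\bar x)&=&\max\left\{n_-(Q_\mu\restriction_{T_S})+BI(S)+n_0(Q_\mu\restriction_{T_S})\right\},
\end{array}
\]
where $(S,\mu)$ runs through the multiplier pairs.
\end{definition}

\begin{theorem}[Cell-attachment without nondegeneracy]\label{thm:bounds}
Assume (A), and let $M_a^b$ contain finitely many T-stationary points. Then $M^b$ is homotopy-equivalent to $M^a$ with finitely many cells attached. Each cell stems from a T-stationary point $\bar x\in M_a^b$, and its dimension $q$ satisfies
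\[
TI^-(\bar x)\le q\le TI^+(\bar x).
\]
\end{theorem}

\begin{proof}
At each T-stationary point we choose a local regularization with polynomials $\hat f^\ell$, $\hat c_\nu^\ell$. We make it nondegenerate by Sard's theorem, as in \citet{fujiwara}. After adding small positive constants to the $\hat c_\nu^\ell$, zero is a regular value of $(\hat c_\nu^\ell)_{\nu\in S}$ for each $S\subset\cN$. Let $X_S\subset E$ be the zero set of this map. Consider
\[
\Gamma_S(x,\mu)=\sum_{\nu\in S}\mu_\nu D\hat c_\nu^\ell(x)-D\hat f^\ell(x)
\]
on the manifold $X_S\times\R^S$, which has the dimension of $E$. Almost every linear form $v$ on $E$ is a regular value of all $\Gamma_S$ and avoids the images of the hypersurfaces $\{\mu_\nu=0\}$. We add such a $v$ with $\|v\|<1/\ell$ to $\hat f^\ell$. The derivative of $\Gamma_S$ is invertible exactly if the restricted Hessian is nonsingular. Hence, all stationary points are now nondegenerate. Together with their multipliers they form bounded subsets of the closed discrete sets $\Gamma_S^{-1}(v)$. So they are finite in number, and Proposition \ref{prop:red} applies.

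Suppose that for infinitely many $\ell$ some stationary point $z^\ell$ has an index outside the stated range. We use Lemma \ref{lem:reg}(i) and pass to a subsequence. Then $z^\ell\to0$, the active set $S$ is fixed, and the multipliers converge to some $\mu$. Thus, $(S,\mu)$ is a multiplier pair. We may also assume that the common kernels of $Dc_\nu^\ell(z^\ell)$, $\nu\in S$, converge to a subspace $T\subset T_S$. Its codimension in $T_S$ is $|S|-\operatorname{rank}S$. The Hessians converge to $Q_\mu$. For large $\ell$, the number of negative eigenvalues of the restricted Hessian at $z^\ell$ is therefore at least
\[
n_-(Q_\mu\restriction_T)\ge n_-(Q_\mu\restriction_{T_S})-(|S|-\operatorname{rank}S),
\]
and at most $(n_-+n_0)(Q_\mu\restriction_T)\le(n_-+n_0)(Q_\mu\restriction_{T_S})$. Adding $BI(S)$ gives a contradiction.
\end{proof}

To list the cells, we add a second-order condition. It requires neither uniqueness nor positivity of multipliers.

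\begin{definition}[Weak nondegeneracy, basis]
A T-stationary point satisfying T-RCPLD is \emph{weakly nondegenerate} if $Q_\mu\restriction_{T_S}$ is nonsingular for every multiplier pair $(S,\mu)$. A \emph{basis} is a linearly independent set $S$ that occurs in a multiplier pair. Its multiplier is unique and denoted by $\mu^S$. The T-index of $S$ is
\[
TI(S)=n_-(Q_{\mu^S}\restriction_{T_S})+BI(S).
\]
\end{definition}

A basis need not be a maximal independent set, and it may be empty. Let $\bar x$ be weakly nondegenerate, $S$ be a basis, and $w\in\R^\cN$. The linear system
\begin{equation}\label{eq:lin}
Q_{\mu^S}(\xi,\cdot)=\sum_{\nu\in S}\eta_\nu d_\nu,\qquad d_\nu\xi=-w_\nu,\quad\nu\in S,
\end{equation}
has a unique solution $(\xi,\eta)\in E\times\R^S$. Indeed, for $w=0$ the nonsingularity on $T_S$ gives $\xi=0$, and then linear independence gives $\eta=0$. We define the slacks
\[
s_\nu=d_\nu\xi+w_\nu,\qquad\nu\in\cN.
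\]

\begin{definition}[Generic weights, selected basis]
A vector $w$ with positive components is \emph{generic} if:
\begin{itemize}
\item[] G1: for linearly dependent $S\subset\cN$, the system $d_\nu\xi=-w_\nu$, $\nu\in S$, has no solution;
\item[] G2: for each basis $S$, we have $s_\nu\ne0$ if $\nu\notin S$, and $\eta_\nu\ne0$ if $\nu\in S$ and $\mu^S_\nu=0$.
\end{itemize}
A basis $S$ is \emph{selected} by $w$ if:
\begin{itemize}
\item[] C1: each clause that misses $S$ contains some $\nu$ with $s_\nu>0$;
\item[] C2: in each clause $\beta$ that meets $S$, we have $s_\nu<0$ for $\nu\in\beta\setminus S$;
\item[] C3: $\eta_\nu>0$ for all $\nu\in S$ with $\mu_\nu^S=0$.
\end{itemize}
\end{definition}

\begin{lemma}[Consequences of weak nondegeneracy]\label{lem:wnd}
Let $\bar x$ be weakly nondegenerate.
\begin{itemize}
\item[(i)] All positive $w$ outside finitely many hyperplanes are generic.
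\item[(ii)] Let $w\in\R^\cN$, and let $S$ be admissible and positively independent. In reduced coordinates, let $z^\ell\to0$, $0\le\varepsilon_\ell\to0$ and $\mu^\ell\ge0$ satisfy
\[
Df(z^\ell)=\sum_{\nu\in S}\mu_\nu^\ell Dc_\nu(z^\ell),\qquad c_\nu(z^\ell)=-\varepsilon_\ell w_\nu,\quad\nu\in S.
\]
Then there is $\kappa$ with $\|z^\ell\|\le\kappa\varepsilon_\ell$ for large $\ell$.
\item[(iii)] $\bar x$ is an isolated T-stationary point.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If G1 fails for $S$, a fixed nontrivial linear relation among the $d_\nu$, $\nu\in S$, holds among the $w_\nu$ too. The quantities in G2 are linear in $w$, so it suffices to show that none vanishes identically. For $\nu\notin S$, the coefficient of $w_\nu$ in $s_\nu$ is one. Now let $\nu\in S$ with $\mu^S_\nu=0$, and take the $\nu$-th unit vector for $w$. Then $0\ne\xi\in T_{S\setminus\{\nu\}}$. If $\eta_\nu=0$, then (\ref{eq:lin}) shows that $Q_{\mu^S}$ is singular on $T_{S\setminus\{\nu\}}$. This is impossible, since $(S\setminus\{\nu\},\mu^S)$ is a multiplier pair.

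(ii) Otherwise, along a subsequence we have $z^\ell\ne0$, $\varepsilon_\ell/\|z^\ell\|\to0$ and $z^\ell/\|z^\ell\|\to\zeta$. By Lemma \ref{lem:viol}(i), we may assume $\mu^\ell\to\mu$, and $(S,\mu)$ is a multiplier pair. Dividing the constraint equations by $\|z^\ell\|$ shows $\zeta\in T_S$. For $\xi\in T_S$ we have $Df(0)\xi=0$ and $Dc_\nu(0)\xi=0$, $\nu\in S$. Hence,
\[
\left(Df(z^\ell)-Df(0)\right)\xi-\sum_{\nu\in S}\mu_\nu^\ell\left(Dc_\nu(z^\ell)-Dc_\nu(0)\right)\xi=0.
\]
Dividing by $\|z^\ell\|$, we get $Q_\mu(\zeta,\xi)=0$ in the limit. Since $\zeta\ne0$, this contradicts weak nondegeneracy.

(iii) Let $z^\ell\to0$ be T-stationary. By Lemma \ref{lem:local}(iii) and Carath\'eodory's theorem, the equations in (ii) hold with $\varepsilon_\ell=0$ and an admissible $S$ whose gradients at $z^\ell$ are linearly independent. Along a subsequence $S$ is fixed. By R2, it is positively independent. Then (ii) gives $z^\ell=0$ for large $\ell$ in this subsequence. So no sequence of T-stationary points different from the origin converges to it.
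\end{proof}

\begin{theorem}[Explicit cell-attachment]\label{thm:cells}
Assume (A), and let all T-stationary points in $M_a^b$ be weakly nondegenerate. Then they are finite in number. Choose a generic weight vector at each of them. Then $M^b$ is homotopy-equivalent to $M^a$ with one cell of dimension $TI(S)$ attached for each of these points and each of its selected bases $S$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:local}(iii), a limit of T-stationary points is asymptotically T-stationary. So the T-stationary points in $M_a^b$ form a compact set by Proposition \ref{prop:cq}. This set is finite by Lemma \ref{lem:wnd}(iii).

At each of its points we use the local regularization
\[
\hat f^\ell=f,\qquad\hat c_\nu^\ell=c_\nu+\varepsilon_\ell w_\nu,\qquad\varepsilon_\ell=1/\ell.
\]
For a basis $S$, consider the $C^1$-system
\begin{equation}\label{eq:branch}
Df(z)=\sum_{\nu\in S}\mu_\nu Dc_\nu(z),\qquad c_\nu(z)+\varepsilon w_\nu=0,\quad\nu\in S.
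\end{equation}
Its linearization at $(z,\mu,\varepsilon)=(0,\mu^S,0)$ is (\ref{eq:lin}). By the implicit function theorem, it has a locally unique solution $z^S(\varepsilon)$, $\mu^S(\varepsilon)$, and
\[
\mu^S(\varepsilon)=\mu^S+\varepsilon\eta+o(\varepsilon),\qquad c_\nu(z^S(\varepsilon))+\varepsilon w_\nu=\varepsilon s_\nu+o(\varepsilon),\quad\nu\in\cN.
\]
Let $\ell$ be large. By G2, the point $z^S(\varepsilon_\ell)$ belongs to $Z^\ell$ and has the active set $S$ exactly if C1 and C2 hold. Likewise, $\mu^S(\varepsilon_\ell)\ge0$ exactly if C3 holds, and then all its components are positive. By continuity, each selected basis $S$ thus yields a nondegenerate stationary point of index $TI(S)$. Different selected bases yield different points, because the active sets differ.

We claim that for large $\ell$ there are no other stationary points. Suppose that $z^\ell$ are such points along a subsequence. By Lemma \ref{lem:reg}(i), $z^\ell\to0$, and we may assume that the active set $S$ is fixed and the multipliers converge to some $\mu$. Then $(S,\mu)$ is a multiplier pair. By Lemma \ref{lem:wnd}(ii), we may also assume $z^\ell/\varepsilon_\ell\to\xi$. The active constraints give $d_\nu\xi=-w_\nu$ for $\nu\in S$. By G1, $S$ is linearly independent. Hence, it is a basis and $\mu=\mu^S$. Local uniqueness in (\ref{eq:branch}) shows that $z^\ell=z^S(\varepsilon_\ell)$ with multiplier $\mu^S(\varepsilon_\ell)$ for large $\ell$. By the previous paragraph $S$ is selected, a contradiction.

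The assertion now follows from Proposition \ref{prop:red}.
\end{proof}

\begin{remark}[Nondegenerate points]
Let ND1--ND4 hold at $\bar x$. Then there is exactly one multiplier pair. Its set $S$ consists of the $g_j$, $j\in J_0$, and the clauses $\{\operatorname{sign}(\varrho_{1,m})F_{1,m},-F_{2,m}\}$, $m\in a_{00}$. Weak nondegeneracy is just ND4. Conditions C2 and C3 are void. Each clause that misses $S$ contains an entry $c_{\nu'}=-c_\nu$ with $\nu\in S$, and $s_{\nu'}=w_\nu+w_{\nu'}>0$. So C1 holds, and one cell of dimension $n_-(Q_\mu\restriction_{T_S})+|a_{00}|$ is attached. This is Theorem 3 of \citet{ls21}.
\end{remark}

Theorem \ref{thm:cells} gives new information even under LICQ.

\begin{example}[Vanishing biactive multiplier]
Minimize $\alpha x_1^2-x_2$ with $\alpha\ne0$ subject to $x_1x_2=0$, $x_2\ge0$. The origin is the only T-stationary point. It is weakly nondegenerate, but violates ND3. The clauses are $\{c_1\}$, $\{c_2,c_3\}$, $\{c_4,c_5\}$ with
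\[
(c_1,\ldots,c_5)=(x_2,\ x_1,\ -x_2,\ -x_1,\ -x_2).
\]
The bases are $\{3\}$, $\{5\}$, $\{2,3\}$ and $\{4,5\}$. For the first two, (\ref{eq:lin}) gives $\xi_1=0$, so C2 fails. The last two have T-index one and satisfy C1 and C2, with $\eta_2=-2\alpha w_2$ and $\eta_4=-2\alpha w_4$, respectively. Hence, no cell is attached if $\alpha>0$, and two $1$-cells are attached if $\alpha<0$. Indeed, $M^1$ is contractible, while $M^{-1}$ consists of one half-line in the first case and of three in the second.
\end{example}

The usual global consequences follow. Let $M$ be compact, let T-RCPLD hold on $M$, and let all T-stationary points be weakly nondegenerate. Denote by $N_q$ the total number of selected bases with T-index $q$. Apply Theorem \ref{thm:cells} with $a<\min_Mf$ and $b>\max_Mf$. Then $N_q$ is at least the $q$-th Betti number of $M$, and $\sum_q(-1)^qN_q$ is the Euler characteristic of $M$. The individual numbers $N_q$ may depend on the weights.

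\section{Application to affine constraints}

For affine constraint functions, the assumptions of our theorems can be met without perturbing the feasible set.

\begin{proposition}[Affine constraint functions]\label{prop:affine}
Let $h$, $g$, $F_1$, $F_2$ be affine. Then T-RCPLD holds on $M$. For almost every $v\in\R^n$, all T-stationary points for the objective $f(x)+v^Tx$ are weakly nondegenerate. If $D^2f$ is positive definite everywhere, this holds for every $v$, and $TI(S)=BI(S)$ for all bases.
\end{proposition}

\begin{proof}
The constraint gradients are constant, which gives R1 and R2. Let $(S,\mu)$ be a multiplier pair at $\bar x$. Then $\bar x+T_S$ is the common zero set of a subfamily of the constraint functions. The point $\bar x$ is critical for the objective on this affine subspace, and the Hessian there is $Q_\mu\restriction_{T_S}=D^2f(\bar x)\restriction_{T_S}$. This proves the last claim. There are only finitely many such subspaces. On each of them, the gradient of the restriction of $f$ is a $C^1$-map between spaces of equal dimension. By Sard's theorem, for almost every $v$ all critical points of the restricted objective have nonsingular Hessians.
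\end{proof}

Without LICQ, no single index can describe the change of topology, even for linear data.

\begin{example}[Arbitrary homology at one point]
Take a graph with vertices $1,\ldots,n$, and let $\Delta$ be the simplicial complex of its cliques. Consider
\[
\min_x\ -\sum_{i=1}^nx_i\quad\mbox{s.\,t.}\quad x\ge0,\quad x_ix_j=0,\ x_j\ge0\ \mbox{ for all nonadjacent }i<j.
\]
The feasible set is the infinite cone over $\Delta$, and $M_{-1}^1$ is compact. At a feasible $x$, the gradients of all vanishing constraint functions annihilate $x$. So T-stationarity implies $f(x)=0$, i.\,e.\ $x=0$. Each multiplier pair at the origin contains an entry $-x_i$ for every $i$. Hence, $T_S=\{0\}$, and Theorem \ref{thm:cells} applies. Since $M^1$ is contractible and $M^{-1}$ is homotopy-equivalent to $\Delta$,
\[
H_q(M^1,M^{-1})\cong\tilde H_{q-1}(\Delta).
\]
Every finite simplicial complex becomes a clique complex after barycentric subdivision. Thus, its homology, including torsion, occurs at a single T-stationary point. For a $4$-cycle together with an isolated vertex, both a $1$-cell and a $2$-cell are needed.
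\end{example}

Finally, we return to the relaxation of sparsity constrained optimization from \citet{bks}:
\[
\min_{x,y}\ f(x)\quad\mbox{s.\,t.}\quad\sum_{i=1}^ny_i\ge n-s,\quad 0\le y_i\le1,\quad x_iy_i=0,\quad i=1,\ldots,n.
\]
By Theorem 5 of \citet{ls21}, all its T-stationary points are degenerate. Moreover, LICQ fails whenever $y$ is binary with sum $n-s$, and no change of the objective can repair this. The regularized reformulation used in \citet{ls22} perturbs both the objective and the upper bounds on $y$. However, all constraint functions of the relaxation, viewed as an MPOC, are affine. By Proposition \ref{prop:affine}, Theorem \ref{thm:def} applies to its compact sets $M_a^b$ without any modification. Theorem \ref{thm:cells} applies after adding almost any linear function of $(x,y)$ to the objective, with the feasible set left unchanged.

\end{document}
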